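# Limits of Blind Compressive Sensing of Gaussian Video with a Translating Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Liao, Chen and Carin learn a Gaussian signal model with a sparse precision matrix from compressive measurements alone. This paper determines how well any such *blind* method can perform with the translating-mask camera of their video experiments. Consider noise-free measurements of zero-mean Gaussian patches with $T\ge3$ frames and width $w\ge2$, coded by random binary masks that move one column per frame. Let $L=\min(w,T)$. We construct two models, with a common precision graph of degree at most two, whose measurements have the same law under every mask. An oracle that knows the model recovers all but a fraction of the signal energy that is exponentially small in $T$. Under one of the two models, a blind method recovers at most a fraction $52/\sqrt{TL}$, however many signals are measured. This order is sharp: a single blind method asymptotically recovers at least $1/\sqrt{12TL}$ of what the oracle recovers, for every covariance. For zero-mean ternary masks, stably recoverable models and large $L$, the worst-case fraction has order $1/\log L$. For a general mask trajectory, the loss vanishes for all covariances exactly when no two pixels share two mask entries.

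## 1 Introduction

A signal from a known low-rank Gaussian mixture model (GMM) can be recovered exactly from a few random measurements [2]. Suitable training signals are often unavailable, so Yang et al. [1] estimate the model from the measurements, using sparse precision matrices to limit the number of parameters. Their Theorem 3 treats one Gaussian component. It bounds the mean distance between the blind and oracle reconstructions of $N$ signals in $\mathbb R^n$ by a multiple of $\sqrt{(\log n)/N}+\upsilon$, where $\upsilon$ is the mean trace of the posterior covariance. The theorem assumes that the estimated precision matrix is already sufficiently accurate. One would like to remove this assumption, and the term $\upsilon$.

Whether this is possible depends on the sensing matrices. A single matrix does not determine an unrestricted model [4]. Independent random projections determine the covariance [5], and sufficiently many generic matrices determine a low-dimensional model [6]. The video experiments of [1] use the coded aperture compressive temporal imaging (CACTI) camera [3], which shifts one mask during the exposure. Its sensing matrices vary between patches and have no common null space, but they are not generic. The recovery theory for such cameras in [7, 8] takes the signal model as given, in the form of a compression code. We know of no earlier bound on the loss caused by learning the model through a translating mask.

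First, we show that this loss can be almost total. The example has a sparse precision matrix with a known graph, and its oracle is accurate and stable. A converse for all Gaussian models shows that the example is the worst possible up to a constant factor.

Second, we determine the effect of changing the mask. Zero-mean ternary entries reduce the loss for stable models to a logarithmic factor, and no further. Moving the mask along a Golomb ruler removes it. As in the analysis of [1], we work with one Gaussian component. The impossibility results apply a fortiori to mixtures.

**Notations.** A prime denotes transposition and $M^+$ the pseudoinverse. The operator, Frobenius and trace norms are $\|M\|$, $\|M\|_F$ and $\|M\|_1$. Covariance matrices may be singular. Logarithms are natural unless a base is shown, and $0/0=0$.

## 2 Gaussian Signals under a Translating Mask

### 2.1 Measurement model

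A patch has $m$ pixels, arranged in rows of width $w$, and $T$ frames, so $n=mT$. A mask $b=(b_u)_{u\in\mathbb Z^2}$ is read at distinct shifts $d_0,\dots,d_{T-1}$. Pixel $p$ sees the entries in $\mathcal W_p=\{p+d_t\}_t$. Write $X_{p,u}$ for the voxel of pixel $p$ that is multiplied by $b_u$. The measurement $y=\Phi_bx$ is

$$y_p=\sum_{u\in\mathcal W_p}b_uX_{p,u}.\tag{1}$$

*Uniform translation* means one column per frame. The pixel in column $p$ then sees entries $p,\dots,p+T-1$ of its own row.

The signals $x_1,\dots,x_N$ are i.i.d. $\mathcal N(0,\Sigma)$. Each has its own known mask, drawn independently. A *Bernoulli* mask has i.i.d. entries uniform on $\{0,1\}$, as in [1]. A *balanced* mask is the difference of two independent Bernoulli masks. A *blind method* computes $\tilde x_1,\dots,\tilde x_N$ from all masks and measurements. Its mean squared error (MSE) is $N^{-1}\sum_i\mathbb E\|\tilde x_i-x_i\|^2$.

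### 2.2 Two models with the same measurements

Assume uniform translation, $T\ge3$ and $w\ge2$. Put

$$\ell=\lfloor T/2\rfloor,\qquad \mathcal S=\{T-\ell,\dots,T-1\},\qquad k=\min(w-1,\,T-\ell-1).$$

We use pixels $0,\dots,k$ of one row. For $1\le q\le k$, pixels $0$ and $q$ both see $\mathcal S$ and the further entry $q$. Let $g_0,\dots,g_k$ be i.i.d. $\mathcal N(0,1)$, and fix $\theta\in(0,1]$ and $\eta>0$. For $1\le q\le k$ and $u\in\mathcal S$, set

$$X_{0,q}=g_q,\qquad X_{0,u}=\frac{\theta g_0}{\sqrt\ell},\qquad X_{q,u}=\pm\frac{\eta g_q}{\sqrt\ell},\qquad X_{q,q}=\mp\frac{\eta g_0}{\theta}.\tag{2}$$

All other voxels are zero. Call the two covariance matrices $\Sigma_\pm$. With $a=\sum_{u\in\mathcal S}b_u$ and $\beta=a/\sqrt\ell$,

$$y_0=\sum_{q=1}^kb_qg_q+\theta\beta g_0,\qquad y_q=\pm\eta\,(\beta g_q-b_qg_0/\theta).\tag{3}$$

For every mask, $\operatorname{Cov}(y_0,y_q)=\pm\eta(\beta b_q-\beta b_q)=0$. The law of $y$ therefore does not depend on the sign. Pixels $1,\dots,k$ carry the information needed to decode pixel $0$, but one must know the sign to use it.

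### 2.3 Sparse precision matrices

Order the voxels proportional to $g_q$ along the path $X_{0,q},X_{q,T-\ell},\dots,X_{q,T-1}$, rooted at $X_{0,q}$. Order those proportional to $g_0$ along $X_{k,k},\dots,X_{1,1},X_{0,T-\ell},\dots,X_{0,T-1}$, rooted at $X_{0,T-\ell}$.

At each step away from a root, add a fresh $\mathcal N(0,\zeta^2)$ increment to the running value of the latent variable, keeping the coefficients in (2). Make all unused voxels independent $\mathcal N(0,\zeta^2)$. The resulting covariances $\Sigma^\zeta_\pm$ are nonsingular and tend to $\Sigma_\pm$ as $\zeta\to0$. Each path is a Markov chain, so the two precision matrices have the same graph, a disjoint union of paths.

## 3 Theoretical Analysis

Theorem 1 identifies the best performance of a blind method. Theorems 2 and 3 give its worst case for Bernoulli masks, and Theorem 4 treats balanced masks. The proofs are in the Supplementary Material.

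**Definition 3.1** *The oracle reconstruction is $\hat x_\Sigma=\Sigma\Phi_b'(\Phi_b\Sigma\Phi_b')^+y$. The energy it recovers is $\mathcal E_{\rm o}(\Sigma)=\mathbb E\|\hat x_\Sigma\|^2$, averaged over signal and mask. Its MSE is $\operatorname{tr}\Sigma-\mathcal E_{\rm o}(\Sigma)$.*

**Definition 3.2** *A covariance $\Gamma$ is a twin of $\Sigma$ if $\Phi_b\Gamma\Phi_b'=\Phi_b\Sigma\Phi_b'$ for every mask $b$. The blind energy $\mathcal E_{\rm b}(\Sigma)$ is the minimum of $\mathcal E_{\rm o}(\Gamma)$ over the twins of $\Sigma$.*

**Definition 3.3** *Let $\lambda>0$ and $0\le\delta\le1$. A covariance $\Sigma$ of rank $r\ge1$ is $(\lambda,\delta)$-stable if, in expectation over the mask, at least $(1-\delta)r$ eigenvalues of $\Phi_b\Sigma\Phi_b'$ are at least $\lambda\operatorname{tr}(\Sigma)/r$.*

Stability is a quantitative form of the low-rank recovery condition of [2]: most degrees of freedom reach the sensor at a level comparable to their average energy.

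### 3.1 Theoretical results

**Theorem 1** *Take any distinct shifts, and Bernoulli or balanced masks.*

*(i) $\Gamma$ is a twin of $\Sigma$ if and only if, for all pixels $p,q$, the block $\Delta^{pq}=((\Gamma-\Sigma)_{(p,u),(q,v)})_{u,v}$ is antisymmetric when extended by zero outside $\mathcal W_p\times\mathcal W_q$. Twins have equal traces.*

*(ii) Let $\bar\Gamma$ be an average of finitely many twins of $\Sigma$. For every $N$, every blind method has MSE at least $\operatorname{tr}\Sigma-\mathcal E_{\rm o}(\bar\Gamma)$ under one of them. Conversely, one blind method satisfies $\limsup_N\mathrm{MSE}\le\operatorname{tr}\Sigma-\mathcal E_{\rm b}(\Sigma)$ for every $\Sigma$.*

*(iii) $\mathcal E_{\rm b}(\Sigma)=\mathcal E_{\rm o}(\Sigma)$ for all $\Sigma$ if and only if $|\mathcal W_p\cap\mathcal W_q|\le1$ for all pixels $p\ne q$.*

Part (i) is an instance of the classical nonuniqueness of Gram matrices of a polynomial [9]. The remaining theorems determine how much this ambiguity can cost.

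**Theorem 2** *Assume uniform translation, Bernoulli masks, $T\ge3$ and $w\ge2$. Take $\theta^2=\sqrt{k/\ell}$ and $\eta^2=1/\ell$ in (2).*

*(i) The twins $\Sigma_\pm$ are $(1/32,e^{-\ell/8})$-stable, and $\mathcal E_{\rm o}(\Sigma_\pm)\ge(1-2^{-\ell})\operatorname{tr}\Sigma_\pm$.*

*(ii) $\mathcal E_{\rm b}(\Sigma_\pm)\le52\operatorname{tr}(\Sigma_\pm)/\sqrt{TL}$. For every $N$, every blind method has, under $\Sigma_+$ or $\Sigma_-$,*

$$\mathrm{MSE}\ge\Big(1-\frac{52}{\sqrt{TL}}\Big)\operatorname{tr}\Sigma_\pm .$$

*(iii) The nonsingular models $\Sigma^\zeta_\pm$ are twins. They satisfy (ii) for all small $\zeta>0$, and $\liminf_{\zeta\to0}\mathcal E_{\rm o}(\Sigma^\zeta_\pm)\ge\mathcal E_{\rm o}(\Sigma_\pm)$.*

The lower bound applies even to a method that is given both candidate models. A better shrinkage prior or optimizer therefore cannot avoid it.

**Theorem 3** *Assume uniform translation and Bernoulli masks. For every covariance $\Sigma$,*

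$$\mathcal E_{\rm b}(\Sigma)\ge\frac{\mathcal E_{\rm o}(\Sigma)}{\sqrt{12TL}}.$$

For $T\ge3$ and $w\ge2$, Theorems 2 and 3 give

$$\frac1{\sqrt{12TL}}\le\inf_{\Sigma\ne0}\frac{\mathcal E_{\rm b}(\Sigma)}{\mathcal E_{\rm o}(\Sigma)}\le\frac{104}{\sqrt{TL}}.$$

When $w\ge T$ the order is $1/T$. The minimum-norm estimate $\Phi_b^+y$, which learns nothing, already recovers a fraction $1/(4T)$ of the energy of any signal. Indeed, $\mathbb E[(c'x_p)^2/\|c\|^2]\ge\|x_p\|^2/(4T)$ for a Bernoulli vector $c\in\{0,1\}^T$.

The stability of the example relies on $\beta$ being large, and hence on the nonzero mean of the mask. Removing the mean changes the answer.

**Theorem 4** *Assume uniform translation and balanced masks.*

*(i) There is an absolute constant $c>0$ such that every $(\lambda,\delta)$-stable $\Sigma$ satisfies*

$$\mathcal E_{\rm b}(\Sigma)\ge\lambda\Big(\frac{c}{\log(2L)}-\delta\Big)\operatorname{tr}\Sigma .$$

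*(ii) Let $L\ge4$ and $k_0=\lfloor\log_2L\rfloor-1$. There is a $(1/4,e^{-k_0/8})$-stable $\Sigma$ with $\mathcal E_{\rm o}(\Sigma)\ge(1-2^{-k_0})\operatorname{tr}\Sigma$ and $\mathcal E_{\rm b}(\Sigma)\le\operatorname{tr}(\Sigma)/k_0$. One of its twins has independent voxels.*

Since $e^{-k_0/8}=o(1/\log L)$, the two parts match in order for large $L$.

The example in (ii) uses anticommuting matrices, as do Hurwitz–Radon space-time codes [10], for which blind channel identification has known ambiguities [11]. The proof of (i) shows that a stable model with small blind energy must produce approximately anticommuting matrices. Dimension bounds for such matrices appear in [12, 13]. We prove the form needed here directly, adapting the entropy-increment method for random walks [14].

## 4 Examples

**The patch size of [1].** The video experiments of [1] use $4\times4\times8$ patches, for which $\ell=4$ and $k=3$. Take Bernoulli masks, $\theta=1$ and $\eta=0.1$, so that $\operatorname{tr}\Sigma_\pm=4.06$. The oracle is exact when $a\ge1$, so its MSE is at most $4.06/16$. By (6) below and Theorem 1(ii), every blind method has MSE at least $3$ under one of the two models. The gap exceeds 10 dB. It persists for $\Sigma^\zeta_\pm$ with small $\zeta$, whose graph has 18 edges on 128 vertices.

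**The error criterion of [1].** In the same example, fix any sequence of masks with $a\ge1$. Then $\upsilon\to0$ as $\zeta\to0$. For each mask, (6) and the parallelogram law show that the two oracles satisfy $\mathbb E\|\hat x_+-\hat x_-\|^2\ge12-o(1)$. A centered Gaussian vector $z$ has $\mathbb E\|z\|\ge(2\mathbb E\|z\|^2/\pi)^{1/2}$. By the triangle inequality, for small $\zeta$ every blind method has

$$\frac1N\sum_i\mathbb E\|\tilde x_i-\hat x_i\|\ge1.3$$

under one of the two models, whatever the value of $N$. The signal norm is about $2$.

This does not contradict Theorem 3 of [1], which is conditional. It shows that an unconditional bound for this camera cannot tend to zero as $N\to\infty$. Nor can it tend to zero with $1/N$ and $\upsilon$ together, uniformly in the smallest eigenvalue of $\Sigma$.

**Trajectories without loss.** The condition of Theorem 1(iii) holds for every patch size when the differences $d_t-d_{t'}$, $t\ne t'$, are distinct. On a line, such a set of shifts is a Golomb ruler. An example for $T=8$ is $0,1,4,9,15,22,32,34$. With these shifts, the method of Theorem 1(ii) asymptotically attains the oracle MSE for every covariance.

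## 5 Conclusions

With uniformly translating Bernoulli masks, blind reconstruction of Gaussian signals can lose a factor of order $\sqrt{TL}$ in recovered energy, and asymptotically it need never lose more. Sparsity of the precision matrix does not improve this worst case. These results do not dispute the performance on natural video reported in [1].

The guarantees in Theorems 1, 3 and 4 concern one Gaussian and noise-free measurements. The impossibility results persist under independent additive noise, since a method could add that noise itself.

Mixtures have further ambiguities, familiar from discrete tomography [15]. In three frames of one pixel, take the cyclic shifts of $(1,-1,0)$ as the means of three equally weighted components with identity covariance. Negating the means changes no measurement law under any binary mask. We leave open the sharp loss for mixtures under other trajectories, and identifiability when the precision graph is exactly the nearest-neighbor space-time grid.

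# Supplementary Material

## 1 Proof of Theorem 1

**Part (i).** The $(p,q)$ entry of $\Phi_b(\Gamma-\Sigma)\Phi_b'$ is $b'\Delta^{pq}b$. If it vanishes at all masks $e_u$ and $e_u+e_v$, where $e_u$ is a coordinate vector, then $\Delta^{pq}$ is antisymmetric. Conversely, antisymmetry makes it vanish for every *real* $b$. The block $\Delta^{pp}$ is also symmetric, so it is zero and the traces agree.

**Part (ii).** The twins of $\Sigma$ form a compact convex set and give the same law to the data. On this set $\hat x_\Gamma$ is affine in $\Gamma$, because $\Phi_b\Gamma\Phi_b'$ is constant. In particular, the minimum in Definition 3.2 is attained, say at $\Gamma_*$. For a square-integrable estimate,

$$\mathbb E_\Gamma\|\tilde x_i-x_i\|^2=\operatorname{tr}\Sigma-2\mathbb E\langle\tilde x_i,\hat x_\Gamma\rangle+\mathbb E\|\tilde x_i\|^2,\tag{4}$$

where $\hat x_\Gamma$ is evaluated at the $i$-th measurement. The right side is affine in $\Gamma$ and at least $\operatorname{tr}\Sigma-\mathcal E_{\rm o}(\Gamma)$. Averaging proves the lower bound.

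For the converse, first-order optimality gives $\mathbb E\langle\hat x_{\Gamma_*},\hat x_\Gamma\rangle\ge\mathbb E\|\hat x_{\Gamma_*}\|^2$ for every twin $\Gamma$. By (4), the linear rule $F_*=\hat x_{\Gamma_*}$ has MSE at most $\operatorname{tr}\Sigma-\mathcal E_{\rm b}(\Sigma)$ under every twin.

There are finitely many masks on $\bigcup_p\mathcal W_p$. Let $v(\Gamma)=(\mathbb P(b)\Phi_b\Gamma\Phi_b')_b$. The trace of $\Gamma$ is a linear function of $v(\Gamma)$, since it equals $\sum_u\operatorname{tr}(\Phi_{e_u}\Gamma\Phi_{e_u}')$. To reconstruct $x_i$, let $\hat v$ be the average of $(1\{b_j=b\}y_jy_j')_b$ over the other signals $j$. Then $\mathbb E\|\hat v-v(\Sigma)\|^2=O(1/N)$. Put

$$\mathcal C=\{\Gamma\succeq0:\|v(\Gamma)-\hat v\|\le N^{-1/4}\}.$$

Among linear rules $y\mapsto F_by$ with all $\|F_b\|\le\log N$, choose one minimizing the largest MSE over $\mathcal C$. Choose zero if $\mathcal C$ is empty.

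With probability $1-O(N^{-1/2})$,

$$\Sigma\in\mathcal C\subset\mathcal K_N:=\{\Gamma\succeq0:\|v(\Gamma)-v(\Sigma)\|\le2N^{-1/4}\}.$$

For large $N$, the MSE is therefore at most the largest MSE of $F_*$ over $\mathcal K_N$, plus $O(N^{-1/2}\log^2N)$. The compact sets $\mathcal K_N$ decrease to the set of twins, which proves the claim.

**Part (iii).** A nonzero entry $\Delta^{pq}_{uv}$ of an antisymmetric block requires $p\ne q$, $u\ne v$ and $u,v\in\mathcal W_p\cap\mathcal W_q$. Under the stated condition, $\Sigma$ is thus its only twin.

Otherwise, choose such $p,q,u,v$. Let $\Delta$ be symmetric, with entries $1/2$ at $((p,u),(q,v))$ and $-1/2$ at $((p,v),(q,u))$, and zero apart from these and their transposes. Then $I\pm\Delta$ are twins of $I$, and

$$\mathcal E_{\rm o}(I+\Delta)+\mathcal E_{\rm o}(I-\Delta)-2\mathcal E_{\rm o}(I)=2\mathbb E\|\Delta\Phi_b^+\Phi_b\|_F^2.$$

The mask $b=e_u$ makes this positive. One of $I\pm\Delta$ therefore has $\mathcal E_{\rm o}>\mathcal E_{\rm b}$. ∎

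## 2 Proof of Theorem 2

We have $1\le k\le\ell$, $k\ge L/4$ and $\ell\ge T/3$. Let $c=(b_1,\dots,b_k)'$ and $j=\|c\|^2$.

We first record two facts valid for all $\theta,\eta$. By (3),

$$\operatorname{Cov}(y_0,\dots,y_k)=\begin{pmatrix}j+\theta^2\beta^2&0\\0&\eta^2(\beta^2I+\theta^{-2}cc')\end{pmatrix}.\tag{5}$$

If $a\ge1$, this matrix is nonsingular, so $y$ determines $g_0,\dots,g_k$ and the oracle is exact.

Under $\bar\Sigma=(\Sigma_++\Sigma_-)/2$, pixel $0$ is independent of the other pixels. The energy recovered in it is $\|\operatorname{Cov}(x_0,y_0)\|^2/\operatorname{Var}y_0$, where $x_0$ denotes its vector of voxels. In the other pixels, the recovered energy is at most their total energy. Hence, for each mask,

$$\mathbb E\big[\|\hat x_{\bar\Sigma}\|^2\mid b\big]\le\frac{j+\theta^4\beta^2}{j+\theta^2\beta^2}+k\eta^2(1+\theta^{-2}).\tag{6}$$

Now take $\theta^4=k/\ell$ and $\eta^2=1/\ell$. The rank of $\Sigma_\pm$ is $r=k+1$, and $\operatorname{tr}\Sigma_\pm=k+2\theta^2+\theta^4\in[k,2r]$.

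**Part (i).** The variable $a$ is $\mathrm{Bin}(\ell,1/2)$, so the oracle is exact with probability at least $1-2^{-\ell}$. Since $\theta^2\ge\eta^2$, all eigenvalues of (5) are at least $\eta^2\beta^2=a^2/\ell^2$. Hoeffding's inequality gives $a\ge\ell/4$ with probability at least $1-e^{-\ell/8}$. On that event the eigenvalues are at least $1/16\ge\operatorname{tr}(\Sigma_\pm)/(32r)$.

**Part (ii).** The last term of (6) is $\theta^4+\theta^2\le2\theta^2$. Using $j\le k$ and $k\ge\theta^2/\ell$, the first term is at most

$$\theta^2+\frac{k}{k+\theta^2a^2/\ell}\le\theta^2+\frac{k\ell}{\theta^2(1+a^2)}.$$

For integers $a$ we have $3(1+a^2)\ge(a+1)(a+2)$. The binomial theorem gives

$$\mathbb E\frac1{(a+1)(a+2)}\le\frac4{(\ell+1)(\ell+2)}.$$

Thus $\mathbb E(1+a^2)^{-1}\le12/\ell^2$, and $\mathcal E_{\rm o}(\bar\Sigma)\le15\theta^2$. It follows that

$$\frac{\mathcal E_{\rm o}(\bar\Sigma)}{\operatorname{tr}\Sigma_\pm}\le\frac{15}{\sqrt{k\ell}}\le\frac{15\sqrt{12}}{\sqrt{TL}}<\frac{52}{\sqrt{TL}}.\tag{7}$$

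Definition 3.2 and Theorem 1(ii) give (ii).

**Part (iii).** No increment in Section 2.3 enters both pixel $0$ and another pixel. The cross-covariances of pixel $0$ with the other pixels are therefore those of (2), and these are the only blocks that depend on the sign. So $\Sigma^\zeta_+-\Sigma^\zeta_-=\Sigma_+-\Sigma_-$, and the models remain twins.

The argument for (6) applies with an additional $o(1)$ term as $\zeta\to0$. If $j+a>0$, this follows from continuity of the quotient. If $j=a=0$, then $y_0$ involves only unused voxels and recovers energy at most $\zeta^2$. The last inequality in (7) is strict, so (ii) holds for small $\zeta$.

Finally, apply the oracle rule of $\Sigma_\pm$ under $\Sigma^\zeta_\pm$. For each mask its MSE is continuous in $\zeta$, which proves the last assertion. ∎

## 3 Proof of Theorem 3

Let $\Gamma$ be a twin of $\Sigma$. Fix a pixel $p$ with voxel vector $x_p\in\mathbb R^T$. Condition on the mask in all other rows, and let $z$ be the measurements in those rows.

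If $q$ lies in another row, then $\mathcal W_p\cap\mathcal W_q=\emptyset$, so $\Delta^{pq}=0$. Also $\Delta^{pp}=0$. Hence $(x_p,z)$ has the same law under $\Gamma$ and $\Sigma$. Put

$$e=\mathbb E\|\mathbb E[x_p\mid z]\|^2,\qquad C=\operatorname{Cov}(x_p\mid z).$$

**Under $\Sigma$.** The row of $p$ adds $w$ measurements to $z$. The matrix $C-\operatorname{Cov}(x_p\mid y)$ therefore has rank at most $L$, and it lies between $0$ and $C$. Its trace is at most $\sqrt L\|C\|_F$. The energy recovered in pixel $p$ is thus at most

$$e+\sqrt L\,\|C\|_F.\tag{8}$$

**Under $\Gamma$.** Let $c=(b_u)_{u\in\mathcal W_p}$, which is independent of the mask in the other rows. Conditioning only on $z$ and $y_p=c'x_p$ already recovers

$$e+\mathbb E\frac{\|Cc\|^2}{c'Cc}\ge e+\frac{\mathbb E\|Cc\|}{\sqrt T},$$

because $c'Cc\le\sqrt T\|Cc\|$.

The vector $\xi=c-(\mathbf 1-c)$ has independent uniform signs, and the triangle inequality gives $\mathbb E\|C\xi\|\le2\mathbb E\|Cc\|$. Moreover, $\mathbb E\|C\xi\|^2=\|C\|_F^2$ and $\mathbb E\|C\xi\|^4\le3\|C\|_F^4$. Hölder's inequality yields $\mathbb E\|C\xi\|\ge\|C\|_F/\sqrt3$. The recovered energy is therefore at least $e+\|C\|_F/\sqrt{12T}$.

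This is at least $1/\sqrt{12TL}$ times (8). Average over the remaining mask entries, sum over $p$, and minimize over $\Gamma$. ∎

## 4 Proof of Theorem 4

We need two lemmas. The first is a variant of the Araki–Yamagami inequality [16].

**Lemma 1** *Let $H_1,H_2$ be matrices of equal size. Put $R_i=(H_iH_i')^{1/2}$ and $\Delta=H_1-H_2$, and let $P_i$ project onto the row space of $H_i$. Then*

$$\|R_1-R_2\|_F^2\le\|\Delta P_1\|_F^2+\|\Delta P_2\|_F^2 .$$

*Also, $\|f(R_1)-f(R_2)\|_F\le\|R_1-R_2\|_F$ for every 1-Lipschitz function $f$.*

*Proof.* Write $H_i=R_iW_i$ with $W_i'W_i=P_i$, and let $Z=R_1-R_2$. Then

$$R_2Z+ZR_1=R_1^2-R_2^2=(\Delta W_1')R_1+R_2(W_2\Delta').$$

Use an eigenbasis of $R_2$ on the left and one of $R_1$ on the right. Each entry of $Z$ is a convex combination of the corresponding entries of $\Delta W_1'$ and $W_2\Delta'$, or is zero when both eigenvalues vanish. This gives the first inequality. In the same bases, each entry of $f(R_1)-f(R_2)$ is bounded in magnitude by that of $Z$. ∎

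**Lemma 2** *Let $V$ be a random matrix taking finitely many values, with $\|V\|\le1$. Let $t=\mathbb E\|V\|_F^2$, and let $V_1,V_2$ be independent copies. Then*

$$-\mathbb E\operatorname{tr}\big((V_1V_2')^2\big)\le\Big(1-\frac1{1512\log(2+3t)}\Big)t .$$

*Proof.* **Reflections.** First let $O$ be a finitely valued random symmetric orthogonal $d\times d$ matrix, with independent copies $O_1,O_2,\dots$. We claim that

$$\gamma:=\frac1{2d}\mathbb E\|O_1O_2+O_2O_1\|_F^2\ge\frac1{12\log(2+d)}.\tag{9}$$

Give $d\times d$ matrices the inner product $\operatorname{tr}(X'Y)/d$. The maps $\mathsf L_OX=OX$ and $\mathsf K_OX=OXO$ are commuting self-adjoint involutions. The map $\Psi=-\mathbb E\mathsf K_O$ is a self-adjoint contraction. Put $\alpha_j=\mathbb E\langle O,\Psi^jO\rangle$, so that $\alpha_1=1-\gamma$. Since $1-x^j\le j(1-x)$ on $[-1,1]$, we have $\alpha_j\ge1-j\gamma$.

Let $\rho_j$ be the second-moment operator of the unit vector $O_j\cdots O_1$, with the empty product equal to $I$. It is positive, has trace one, and acts on a space of dimension $d^2$. We have $\rho_{j+1}=\mathbb E\,\mathsf L_O\rho_j\mathsf L_O$ and $\operatorname{tr}(\mathsf K_O\rho_j)=(-1)^j\langle O,\Psi^jO\rangle$. Testing against $\mathsf K_O$ gives

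$$\mathbb E\|\mathsf L_O\rho_j\mathsf L_O-\rho_{j+1}\|_1\ge\alpha_j+\alpha_{j+1}\ge2-(2j+1)\gamma .$$

Let $h(\rho)=-\operatorname{tr}(\rho\log\rho)$. The quantum Pinsker inequality [17] states that positive operators of trace one satisfy

$$D(\rho\|\sigma):=\operatorname{tr}\rho(\log\rho-\log\sigma)\ge\tfrac12\|\rho-\sigma\|_1^2.$$

Conjugation preserves $h$, so

$$h(\rho_{j+1})-h(\rho_j)=\mathbb E\,D(\mathsf L_O\rho_j\mathsf L_O\|\rho_{j+1})\ge\tfrac12$$

whenever $(2j+1)\gamma\le1$. If $\gamma\le1$, there are at least $1/(3\gamma)$ such indices $j\ge0$. Since $0\le h\le2\log d$, (9) follows. If $\gamma>1$, (9) is immediate.

**Reduction to reflections.** Assume $t>0$. Put $S=\begin{pmatrix}0&V\\V'&0\end{pmatrix}$, $M=\mathbb ES^2$ and $\tau=\operatorname{tr}M=2t$. Define $\epsilon$ by $-\mathbb E\operatorname{tr}((V_1V_2')^2)=(1-\epsilon)t$. We may assume $\epsilon\le1/4$. Then

$$(1-\epsilon)\tau=-\mathbb E\operatorname{tr}((S_1S_2)^2)\le\mathbb E\|S_1S_2\|_F^2=\operatorname{tr}M^2\le\tau .$$

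Consequently $\operatorname{tr}(M-M^2)\le\epsilon\tau$ and $\mathbb E\|S_1S_2+S_2S_1\|_F^2\le2\epsilon\tau$.

Let $\Pi$ be the spectral projection of $M$ for $[1/2,1]$, of rank $d$. Put $a_0=\operatorname{tr}M(I-\Pi)$ and $a_1=\operatorname{tr}\Pi(I-M)$. Then $a_0+a_1\le2\epsilon\tau$, so $d=\tau-a_0+a_1\in[t,3t]$. Also $\mathbb E\|S-\Pi S\Pi\|_F^2\le2a_0$.

Let $O$ be the sign of $\Pi S\Pi$ on the range of $\Pi$, with $\operatorname{sign}0=1$, extended by zero. Since $(1-|x|)^2\le1-x^2$ on $[-1,1]$,

$$\mathbb E\|O-\Pi S\Pi\|_F^2\le d-(\tau-2a_0)=a_0+a_1 .$$

The two errors are orthogonal, so $\mathbb E\|O-S\|_F^2\le6\epsilon\tau$. Minkowski's inequality gives

$$\mathbb E\|O_1O_2+O_2O_1\|_F^2\le(\sqrt2+4\sqrt6)^2\epsilon\tau\le126\epsilon\tau .$$

Thus $\gamma\le126\epsilon$, and (9) proves the lemma. ∎

*Proof of Theorem 4(i).* Rescale so that $\lambda\operatorname{tr}\Sigma=r$. Write $\mathcal E=\mathcal E_{\rm b}(\Sigma)$ and $\Sigma=AA'$, where $A$ has $r$ columns. Let $\Gamma=BB'$ be a twin with $\mathcal E_{\rm o}(\Gamma)=\mathcal E$.

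**Step 1: separating the pixels.** Let $V_0$ be $\Phi_bA$ with its singular values truncated at $1$. Stability gives $\mathbb E\|V_0\|_F^2\ge(1-\delta)r$.

Set $\Lambda=10^6L$. Cut the patch into strips of $T$ consecutive columns, and delete the strips in one residue class modulo $\Lambda$. Let $D$ select the remaining pixels. For some residue class,

$$\mathbb E\|DV_0\|_F^2\ge(1-1/\Lambda)(1-\delta)r .$$

The remaining pixels form row segments of length at most $\Lambda L$. Different segments see disjoint sets of mask entries.

Put $G=D\Phi_bA$ and $H=D\Phi_bB$. By Theorem 1(i), $GG'=HH'$ for every real $b$. Let $R$ be the common square root, and write $G=RU$ and $H=RW$, where $U=R^+G$ and $W=R^+H$ are partial isometries. Define by functional calculus

$$F=\max(R,I)^{-1},\qquad Q=FR=\min(R,I),\qquad V=FG=QU .$$

The singular values of $V$ are those of $G$ truncated at $1$. They dominate those of $DV_0$, which is a contraction and equals $G$ times a contraction. Hence

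$$(1-1/\Lambda)(1-\delta)r\le t:=\mathbb E\|V\|_F^2\le r.\tag{10}$$

**Step 2: using the blind energy.** Write $H=\sum_ub_uB_u$, where $B_u$ collects the rows of $B$ for the retained voxels $(p,u)$. The projection $P=W'W$ has range inside the row space of $\Phi_bB$. Therefore

$$\sum_u\mathbb E\|B_uP\|_F^2\le\mathbb E\|B(\Phi_bB)^+\Phi_bB\|_F^2=\mathcal E .$$

From now on, subscripts $1,2$ refer to independent masks. The Efron–Stein inequality bounds $\mathbb E\|R_1-R_2\|_F^2$ by $\sum_u\mathbb E\|R(b)-R(b^{(u)})\|_F^2$, where $b^{(u)}$ has entry $u$ resampled. Resampling changes $H$ by a multiple of $B_u$ with coefficient at most $2$ in magnitude. Lemma 1 then gives the first bound in

$$\mathbb E\|R_1-R_2\|_F^2\le8\mathcal E,\qquad\mathbb E\|H_1W_2'\|_F^2\le\mathcal E/2.\tag{11}$$

The second holds because the mask entries are independent, with mean zero and variance $1/2$.

**Step 3: approximate anticommutation.** Let $K=U_1U_2'-W_1W_2'$, so that $\|K\|\le2$. Polarizing $GG'=HH'$ shows that $R_1KR_2=G_1G_2'-H_1H_2'$ is antisymmetric. Thus

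$$Q_1KQ_2=-(F_1R_2)K'(R_1F_2).$$

Put $z=\|R_1-R_2\|_F$, and write $F_1R_2=Q_2+E_1$ and $R_1F_2=Q_1+E_2$. Since $E_1=F_1(R_2-R_1)+Q_1-Q_2$, Lemma 1 gives $\|E_1\|_F\le2z$. Likewise $\|E_2\|_F\le2z$. The matrix

$$\Xi:=Q_1KQ_2+Q_2K'Q_1=-E_1K'Q_1-Q_2K'E_2-E_1K'E_2$$

has operator norm at most $4$, and $\|E_1K'E_2\|_1\le8z^2$. Taking the inner product with $\Xi$ gives $\|\Xi\|_F^2\le8z\|\Xi\|_F+32z^2$. Hence $\|\Xi\|_F\le11z$.

Let $Y=V_1V_2'=Q_1KQ_2+F_1H_1W_2'Q_2$. By (11) and Minkowski's inequality,

$$\mathbb E\|Y+Y'\|_F^2\le(11\sqrt8+\sqrt2)^2\mathcal E=1058\,\mathcal E .$$

Since $V$ has $r$ columns, $\mathbb E\|Y\|_F^2=\|\mathbb EV'V\|_F^2\ge t^2/r$. Together with (10),

$$-\mathbb E\operatorname{tr}Y^2=\mathbb E\|Y\|_F^2-\tfrac12\mathbb E\|Y+Y'\|_F^2\ge(1-2\delta-2/\Lambda)r-529\,\mathcal E.\tag{12}$$

**Step 4: applying Lemma 2 to each segment.** Let $V^J$ consist of the rows of $V$ in segment $J$. Negating the mask entries seen by $J$ preserves the mask law. It negates the corresponding rows of $G$, and hence those of $V$, leaving the other rows unchanged. Apply independent random signs of this kind to the first mask. The cross terms between segments vanish in expectation, leaving

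$$\mathbb E\operatorname{tr}Y^2=\sum_J\mathbb E\operatorname{tr}\big((V_1^J(V_2^J)')^2\big).$$

Each $V^J$ is a contraction with at most $\Lambda L$ rows. Lemma 2 yields

$$-\mathbb E\operatorname{tr}Y^2\le(1-\kappa)r,\qquad\kappa=\frac1{1512\log(2+3\Lambda L)} .$$

Our choice of $\Lambda$ ensures $2/\Lambda\le\kappa/2$. Comparison with (12) gives $\mathcal E/r\ge\kappa/1058-\delta$. Finally, $r=\lambda\operatorname{tr}\Sigma$, and $\kappa$ is at least an absolute multiple of $1/\log(2L)$. ∎

*Proof of Theorem 4(ii).* Let $d=2^{k_0}\le L/2$. For $1\le u\le k_0$, define

$$J_u=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(u-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k_0-u)}.$$

These matrices are symmetric, orthogonal and pairwise anticommuting. Since $d+k_0\le T$, pixels $0,\dots,d-1$ of one row all see entries $T-k_0,\dots,T-1$. For $g\sim\mathcal N(0,I_d)$, set

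$$(X_{p,T-u})_{0\le p<d}=J_ug/\sqrt{k_0},$$

and set all other voxels to zero. The covariance $\Sigma$ has rank and trace $d$.

By anticommutation, the measurements of these $d$ pixels have covariance $(a/k_0)I_d$, where $a=\sum_{u=1}^{k_0}b_{T-u}^2$ is $\mathrm{Bin}(k_0,1/2)$. The oracle is exact when $a\ge1$, and Hoeffding's inequality gives the stated stability.

Replacing the $dk_0$ active voxels by independent $\mathcal N(0,1/k_0)$ variables gives the same measurement covariance. For this twin, the $d$ measurements recover energy at most $d/k_0$. ∎
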